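# ON THE LIMITS OF COARSE-SPACE ACCELERATION OF ASYNCHRONOUS NESTED MATRIX MULTISPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a coarse space can accelerate a stationary linear multisplitting iteration under arbitrary delays. Suppose that the weights are 0 or 1 and that the output of each processor enters at most $s$ local iterations. Then no coarse space of dimension $k$ gives a better worst-case convergence factor than supplying the exact solution to at most $2sk$ suitable processors. A corresponding bound holds for general weights. For weak regular local iterations, this determines the optimal rate up to constants for the Dirichlet model problem with overlapping cubes, and for expander graphs with bounded subdomains and overlap. For small coarse spaces these rates are of lower order than the synchronous ones. When entries are read with separate delays, we also characterize scalability for arbitrary linear local solvers. Laplacians of bounded-degree graphs, with vanishing shifts and boundedly overlapping subdomains, admit a scalable method of coarse dimension $o(n)$ if and only if deleting $o(n)$ vertices leaves components that each lie in one subdomain.

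*Key words:* Asynchronous iteration, Matrix multisplitting, Coarse space, Convergence rate, Graph separator.

## 1. Introduction

Multisplitting methods [1] distribute the solution of

$$Ax=b,\qquad A\in L(R^n)\ \text{nonsingular},\tag{1.1}$$

among $\alpha$ processors. Their asynchronous versions, which descend from chaotic relaxation [2], [3], let these processors work without waiting for each other. Bai, Wang and Evans [4] proved that, for suitable splittings of monotone matrices and H-matrices, convergence survives arbitrary delays and arbitrary numbers of inner iterations. On problems such as their Dirichlet example, however, convergence slows down as $\alpha$ grows.

The synchronous remedy is a coarse space. In the symmetric case, a coarse space of dimension $k$ can remove the $k$ slowest eigenmodes [5], [6]. Asynchronous coarse corrections were developed in [7]–[9], where experiments and sufficient conditions for convergence can be found. Momentum is studied in [10], and rates for randomized one-level methods with bounded delays in [11], [12]. To our knowledge, it has not been determined what the *best possible* coarse space achieves under arbitrary delays.

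We address this question for stationary linear methods, allowing any coarse space and any linear coarse solver. There are three results.

1. In the delay model of [4], a coarse space of dimension $k$ is worth at most $2sk$ processors that know the solution (Theorem 4.1). Here $s$ bounds the number of local iterations using any one processor's output. This interpretation is exact for weights 0 or 1, and the underlying bound holds for all matrices and weights.

2. Consider the model problem in dimension $d\ge2$, with overlapping cubes, weak regular local iterations and $\delta=k/\alpha\le1$. The largest distance of the convergence factor from 1 is of order $\alpha^{-1}+\delta/\log(e/\delta)$ for $d=2$, and $\alpha^{-2/d}+\delta$ for $d\ge3$ (Theorem 6.1). Synchronous methods reach $\delta^{2/d}$. For nearly singular Laplacians of expanders, with bounded subdomains and overlap, the order is $k/n$. There one coarse unknown gives a synchronous factor bounded away from 1 (Theorem 4.3).

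3. With entrywise delays, bounded degree and bounded overlap, nearly singular graph Laplacians admit scalable methods with $k=o(n)$ exactly when direct substructuring with an interface of size $o(n)$ is possible (Theorem 5.1). No sign or norm condition is placed on the local solvers.

These are worst-case statements. They do not cover random delays, a prescribed delay bound, or protocols using time stamps or handshakes.

We recall the method of [4], with fixed inner iteration numbers $m_i$. Let $A=M_i-N_i$ and $M_i=F_i-G_i$, and let $E_i\ge0$ be diagonal with $\sum_iE_i=I$. Put

$$K_i=\sum_{j=0}^{m_i-1}(F_i^{-1}G_i)^jF_i^{-1},\qquad T_i=I-K_iA.\tag{1.2}$$

A *schedule* consists of sets $J(p)$ of active processors and reading times $0\le s_i(p)\le p$. Every processor is active infinitely often, and $s_i(p)\to\infty$.

**ALGORITHM** (Method I of [4]). Set

$$x^{p+1}=\sum_{i=1}^\alpha E_ix^{i,p},\tag{1.3}$$

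where $x^{i,p}=T_ix^{s_i(p)}+K_ib$ for $i\in J(p)$, and $x^{i,p}=x^p$ otherwise.

## 2. Asynchronous Multisplitting Methods with Coarse Unknowns

From now on the $K_i$ are arbitrary matrices, $T_i=I-K_iA$, and $x^*=A^{-1}b$. An additional processor, numbered 0, holds a vector $z$ of any length. Its target value is $z^*=\Phi x^*$ for some matrix $\Phi$.

**METHOD C.** Use (1.3), with

$$x^{i,p}=T_ix^{s_i(p)}+K_ib+U_i\big(z^{s_i(p)}-\Phi x^{s_i(p)}\big)\tag{2.1}$$

for active $i\ge1$, and $x^{i,p}=x^p$ otherwise. If $0\in J(p)$, let $z^{p+1}$ be a fixed linear function of $(x^{s_0(p)},z^{s_0(p)},b)$ which takes the value $z^*$ at $(x^*,z^*,b)$. Otherwise let $z^{p+1}=z^p$.

Every linear rule in $(x,z,b)$ that reproduces $x^*$ for all $b$ has the form (2.1). The vector $z$ may contain further levels. We call the coarse solver *exact* if it computes $z^*$ from $b$ alone.

Let $\mathcal F$ be the span of the rows of all the matrices $E_iU_i\Phi$. The *coarse dimension* is $k=\dim\mathcal F$. It does not exceed the number of entries of $z$ used in (2.1). We write

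$$B_i=E_i(T_i-U_i\Phi),\qquad e^p=x^p-x^*.$$

A method is *subordinate* to subdomains $D_i\subset\{1,\dots,n\}$ if $E_i$ and $E_iK_i$ vanish outside $D_i\times D_i$. The *overlap* is the largest number of subdomains containing one index. The method is *weak regular* if $E_iK_i\ge0$ and $E_iT_i\ge0$ for all $i$. This holds for (1.2) under the hypotheses of [4, Theorem 4.1]. Neither notion restricts $U_i$ or $\Phi$.

Time is counted in *epochs*. Put $p_0=0$. Let $p_l'$ be the first step from which on all reading times are at least $p_l$. Let $p_{l+1}$ be the least integer such that every processor is active at some step in $[p_l',p_{l+1})$.

The *convergence factor* $\varrho$ is the infimum of those $\theta\in(0,1)$ such that, for each starting vector and schedule, there is a constant $C$ with

$$\|(e^p,z^p-z^*)\|\le C\theta^l\qquad(p\ge p_l,\ l\ge0).\tag{2.2}$$

If there is no such $\theta$, we put $\varrho=1$.

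## 3. Concepts and Lemmas

We write $\mathbf 1$ for the vector of ones and $A[D]$ for a principal submatrix. For a word $w=(i_1,\dots,i_l)$, put $B_w=B_{i_1}\cdots B_{i_l}$. The *1-radius* [13], [14], here without normalization, is

$$\rho_1(B_1,\dots,B_\alpha)=\lim_{l\to\infty}\Big(\sum_{|w|=l}\|B_w\|\Big)^{1/l}.$$

The triangle inequality gives

$$\rho\Big(\sum_iB_i\Big)\le\rho_1(B_1,\dots,B_\alpha)\le\rho\Big(\sum_i|B_i|\Big).\tag{3.1}$$

For $\theta>\rho_1(B_1,\dots,B_\alpha)$ and row vectors $f$, define

$$\nu(f)=\sum_{l\ge0}\theta^{-l}\sum_{|w|=l}\|fB_w\|_1,\qquad \nu_j(f)=\|fE_j\|_1+\the^{\,}ta^{-1}\nu(fB_j),$$

that is, $\nu_j(f)=\|fE_j\|_1+\nu(fB_j)/\theta$. Then $\nu$ is a norm, the $\nu_j$ are seminorms, and

$$\nu=\sum_j\nu_j,\qquad \nu(fB_j)\le\theta\nu_j(f),\qquad \nu_j(f)=0\iff fE_j=0.\tag{3.2}$$

The first lemma combines this standard kind of norm with the sign-selection idea of [2] and the contraction argument of [15].

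**Lemma 1.** *We have $\varrho\ge\min\{1,\rho_1(B_1,\dots,B_\alpha)\}$. Equality holds if the weights are 0 or 1 and the coarse solver is exact.*

*Proof.* Suppose (2.2) holds with $\theta<1$. When all processors are active, the full error $\hat e^p=(e^p,z^p-z^*)$ satisfies

$$\hat e^{p+1}=\sum_{i=0}^\alpha\hat B_i\hat e^{s_i(p)},\qquad \hat B_i=\begin{pmatrix}B_i&E_iU_i\\0&0\end{pmatrix}\quad(i\ge1).$$

Keep all processors active. Let generation 0 consist of $\hat e^0$ and $\hat e^1$. Produce generation $l+1$ by running through all choices of $s_0,\dots,s_\alpha$ within generation $l$. Each generation is finite, so this is a schedule. By induction, the iterates of generation $l$ have indices at least $p_l$, and they include all sums

$$\sum_{|w|=l}\hat B_w\hat e_w,\qquad \hat e_w\in\{\hat e^0,\hat e^1\}.$$

Put $u=\hat e^0-\hat e^1$. Differences of such sums give $\sum_w\pm\hat B_wu$ with arbitrary signs. Choosing the signs for each coordinate separately, we get $\sum_w\|\hat B_wu\|_1=O(\theta^l)$.

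The synchronous iteration converges, so $u=(I-\sum_i\hat B_i)\hat e^0$ can be any vector. For words without the letter 0, the upper left block of $\hat B_w$ is $B_w$. Hence $\rho_1\le\theta$.

For the second assertion, let $\rho_1<\theta<1$ and use the block maximum norm

$$\|e\|_*=\max_j\sup\{|fE_je|:\nu_j(f)\le1\}.$$

By (3.2), $|fB_je|\le\nu(fB_j)\|e\|_*\le\theta\nu_j(f)\|e\|_*$. From step $p_1'$ on, all values of $z$ that are read are exact. Each newly computed block then has error at most $\theta$ times that of the iterate read. Induction over the epochs gives (2.2). ∎

The next lemma is a use of Auerbach bases familiar from $\ell_1$ regression [16].

**Lemma 2.** *Let a norm $\nu$ be a sum of seminorms $\nu_j$, and let $\dim\mathcal F=k$. There are $w_j\ge0$ with $\sum_jw_j=k$ such that $\nu_j(f)\le w_j\nu(f)$ for all $f\in\mathcal F$.*

*Proof.* Choose unit vectors $f^1,\dots,f^k\in\mathcal F$ whose determinant has maximal modulus. By Cramer's rule, the coordinates of $f$ in this basis have modulus at most $\nu(f)$. Take $w_j=\sum_a\nu_j(f^a)$. ∎

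Part a) of the following lemma is a local stopping rule of the kind studied in [17].

**Lemma 3.** *Let $A=I-P$ with $P\ge0$, $P\mathbf 1\le\mathbf 1$ and $\rho(P)<1$. Let the method be weak regular and subordinate to the $D_i$, and let $(E_i)_{aa}>0$.*

a) *Row $a$ of $T_i$ is the distribution of the substochastic Markov chain $P$, started at $a$, at a randomized stopping time no later than its exit from $D_i$.*

b) *Let $t\ge\|A[D_i]^{-1}\|_\infty$ and $\lambda\ge0$. If $\varphi\ge0$ and $P\varphi\ge(1-\lambda)\varphi$, then $(T_i\varphi^2)_a\ge(1-2\lambda t)\varphi_a^2$, where squares are taken entrywise.*

*Proof.* Let $g$ and $h$ be row $a$ of $K_i$ and $T_i$, and let $\delta_a$ be the unit row vector. Then $g+h=\delta_a+gP$.

At a state $y$, continue with probability $\Lambda_{yy}=g_y/(g_y+h_y)$, interpreted as 0 when $g_y=0$, and otherwise stop. The expected numbers of visits form the unique solution of $v=\delta_a+v\Lambda P$, which is $g+h$. The stopping distribution is therefore $(g+h)(I-\Lambda)=h$. Since $g$ vanishes outside $D_i$, this proves a).

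For b), we may assume $2\lambda t<1$. Add a cemetery state, outside $D_i$, at which $\varphi=0$ and the chain stops. Denote the chain by $X_j$, its stopping time by $\sigma$, and its exit time by $\tau\ge\sigma$.

Put $\beta=1-(1-\lambda)^2\le2\lambda$. Define $\psi=(I-\beta A[D_i]^{-1})^{-1}\mathbf 1$ on $D_i$ and $\psi=1$ elsewhere. Then $1\le\psi\le(1-2\lambda t)^{-1}$, and $(1-\beta)^{-j}\psi(X_j)$ is a martingale up to time $\tau$. Thus

$$\mathbb E(1-\lambda)^{-2\tau}\le(1-2\lambda t)^{-1}.$$

This bound justifies optional stopping for the submartingale $(1-\lambda)^{-j}\varphi(X_j)$. By Cauchy–Schwarz,

$$\varphi_a^2\le\Big(\mathbb E\big[(1-\lambda)^{-\sigma}\varphi(X_\sigma)\big]\Big)^2\le(1-2\lambda t)^{-1}(T_i\varphi^2)_a.\qquad∎$$

The last lemma treats local solvers of arbitrary sign and size.

**Lemma 4.** *Let the undirected graph of $A$ have degree at most $\Delta$, and let the method be subordinate to subdomains of overlap at most $\mu$. For each $a$ in a set $X$, choose an index $i(a)$ with $(E_{i(a)})_{aa}>0$, and a vector $u^a$ with $Au^a=0$ on $D_{i(a)}$. Write row $a$ of $T_{i(a)}$ as $h_a+f_a$, with $f_a\in\mathcal F$.*

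*Suppose that $\|h_a\|_2\le c_1$ and that the matrix with columns $u^a$ has spectral norm at most $c_2$. Then*

$$\sum_{a\in X}|f_au^a|\le C\sqrt{kn},\qquad C=C(c_1,c_2,\Delta,\mu).$$

*Proof.* For every square matrix $Z$, comparison with the nuclear norm gives

$$\sum_a|Z_{aa}|\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F.\tag{3.3}$$

Let $\bar D_i$ consist of $D_i$ and its neighbours, and let $\Pi$ be the orthogonal projector onto $\mathcal F$. On $\mathcal F$, the quadratic form $f\mapsto\|f|_{\bar D_i}\|_2^2$ has eigenvalues in $[0,1]$ and trace $\sum_{y\in\bar D_i}\Pi_{yy}$. Let $\mathcal F_i$ be spanned by its eigenvectors with eigenvalues above $1/2$, and put $k_i=\dim\mathcal F_i$. Then

$$\sum_ik_i\le2\mu(\Delta+1)k.$$

For $i=i(a)$, decompose $f_a=f_a'+f_a''$ with $f_a'\in\mathcal F_i$ and $f_a''\perp\mathcal F_i$. Row $a$ of $T_i$ is supported in $\bar D_i$, so $f_a=-h_a$ outside $\bar D_i$. The form $\|f|_{\bar D_i^c}\|_2^2$ is diagonal in the same eigenbasis. Hence

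$$\|f_a''\|_2^2\le2\|f_a''|_{\bar D_i^c}\|_2^2\le2\|f_a|_{\bar D_i^c}\|_2^2\le2c_1^2.$$

The matrix $(f_a''u^y)_{a,y\in X}$ thus has rank at most $k$ and rows of bounded Euclidean norm. By (3.3), $\sum_a|f_a''u^a|\le C\sqrt{kn}$.

Let $X_i=\{a\in X:i(a)=i\}$. For $a,y\in X_i$ we have $(h_a+f_a)u^y=\delta_au^y$, and so

$$f_a'u^y=(\delta_a-h_a-f_a'')u^y.$$

The matrix $(f_a'u^y)_{a,y\in X_i}$ therefore also has bounded rows, and its rank is at most $k_i$. This gives $\sum_{a\in X_i}|f_a'u^a|\le C\sqrt{k_i|X_i|}$. Sum over $i$ and apply Cauchy–Schwarz. ∎

## 4. Analysis of the Convergence Factor

### 4.1 General matrix case

For $S\subset\{1,\dots,\alpha\}$, let $\rho_S$ be the 1-radius of the family $\{E_iT_i:i\notin S\}$. Suppose the weights are 0 or 1. Then, by Lemma 1, $\min\{1,\rho_S\}$ is the convergence factor of the one-level method in which the processors in $S$ always return the exact solution.

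**Theorem 4.1.** *Suppose that, for each $j$, at most $s$ indices $i$ satisfy $E_iT_iE_j\ne0$. For every Method C of coarse dimension $k$, there is a set $S$ with*

$$|S|\le2sk\qquad\text{and}\qquad\varrho\ge\min\{1,\rho_S\}.$$

*Proof.* Take $\theta>\rho_1(B_1,\dots,B_\alpha)$, the seminorms in (3.2), and the numbers $w_j$ of Lemma 2. Define

$$\mathcal N_i=\{j:E_iT_iE_j\ne0\},\qquad S=\Big\{i:\sum_{j\in\mathcal N_i}w_j>\tfrac12\Big\}.$$

Then $|S|/2\le\sum_i\sum_{j\in\mathcal N_i}w_j\le sk$.

Fix $i\notin S$ and a row vector $f$. Write

$$fE_iT_i=fB_i+h,\qquad h=fE_iU_i\Phi\in\mathcal F.$$

For $j\notin\mathcal N_i$ we have $\nu_j(fE_iT_i)=0$, so $\nu_j(h)=\nu_j(fB_i)$. By Lemma 2, the indices in $\mathcal N_i$ carry at most half of $\nu(h)$. Therefore

$$\sum_{j\in\mathcal N_i}\nu_j(h)\le\sum_{j\notin\mathcal N_i}\nu_j(h)=\sum_{j\notin\mathcal N_i}\nu_j(fB_i).$$

In words, the coarse term adds at least as much outside $\mathcal N_i$ as it can cancel inside. It follows that

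$$\nu(fE_iT_i)\le\sum_{j\in\mathcal N_i}\big(\nu_j(fB_i)+\nu_j(h)\big)\le\nu(fB_i)\le\theta\nu_i(f).$$

Summation gives $\sum_{i\notin S}\nu(fE_iT_i)\le\theta\nu(f)$, and iterating this yields $\rho_S\le\theta$. There are finitely many sets $S$, so we may let $\theta$ decrease to $\rho_1(B_1,\dots,B_\alpha)$. Lemma 1 completes the proof. ∎

If $z$ is purely a correction, so that $z^*=0$, then $k=0$ and $S=\emptyset$. For weights 0 or 1, such a scheme never improves the worst-case factor, however long $z$ is.

With one unknown per processor, the theorem is two-sided. Let $T=\sum_iE_iT_i$ have at most $s$ nonzeros per column, with $\rho(|T|)<1$. Then $\rho_S=\rho(|T|[S^c])$, and making the processors in $S$ exact costs $|S|$ coarse unknowns. Hence the infimum $\varrho_k$ of $\varrho$ over coarse dimension at most $k$ satisfies

$$\min_{|S|\le2sk}\rho(|T|[S^c])\ \le\ \varrho_k\ \le\ \min_{|S|\le k}\rho(|T|[S^c]).\tag{4.1}$$

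The factor $2s$ cannot be lowered below $s$. Indeed, if $T$ consists of $k$ positive diagonal blocks of order $s$ and rank one, then $\varrho_k=0$.

### 4.2 M-matrix case

Every nonsingular M-matrix can be brought to the form in Lemma 3 by positive diagonal scalings. Put

$$\Omega_S=\{1,\dots,n\}\setminus\bigcup_{i\in S}D_i,\qquad\lambda(S)=1-\rho(P[\Omega_S]),$$

with $\lambda(S)=1$ if $\Omega_S$ is empty.

**Theorem 4.2.** *Under the hypotheses of Lemma 3 and Theorem 4.1, with $t=\max_i\|A[D_i]^{-1}\|_\infty$,*

$$1-\varrho\le2t\max_{|S|\le2sk}\lambda(S).$$

*Proof.* Take $S$ from Theorem 4.1. Since $t\ge1$, we may assume $\Omega_S\ne\emptyset$. Extend a Perron vector $\varphi$ of $P[\Omega_S]$ by zero, so that $P\varphi\ge(1-\lambda(S))\varphi$. On $\Omega_S$, the weights $E_i$ with $i\notin S$ sum to one. Lemma 3 b) gives

$$\sum_{i\notin S}E_iT_i\varphi^2\ge(1-2t\lambda(S))\varphi^2.$$

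The matrix on the left is nonnegative, so (3.1) yields $\rho_S\ge1-2t\lambda(S)$. ∎

For a graph $\Gamma$ with $n$ vertices, degree at most $\Delta$ and Laplacian $\mathcal L$, put

$$W=I-\mathcal L/(2\Delta),\qquad A=I-(1-\varepsilon)W,\qquad0<\varepsilon<1.\tag{4.2}$$

The matrix $W$ is symmetric, stochastic and positive semidefinite. We call $\Gamma$ a *$\gamma$-expander* if the second largest eigenvalue of $W$ is at most $1-\gamma$. Arbitrarily large examples exist with fixed $\Delta$ and $\gamma>0$ [18]. In such a graph, Cauchy–Schwarz gives

$$u^T(I-W)u\ge\gamma(1-|D|/n)\|u\|_2^2\qquad\text{for $u$ supported in $D$.}\tag{4.3}$$

**Theorem 4.3.** *Let $\Gamma$ be connected and let $A$ be given by (4.2). Every weak regular Method C subordinate to subdomains of size at most $n_0<n$ and overlap at most $\mu$ satisfies*

$$1-\varrho\le C(\Delta,n_0,\mu)\,(\varepsilon+k/n).$$

*On a $\gamma$-expander with one vertex per subdomain, the factor $(1-\varepsilon)(1-\gamma k/n)$ or better is attainable. Under the synchronous schedule, one coarse unknown suffices for a factor at most $1-\gamma$.*

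*Proof.* We may take $s=\mu(\Delta+1)n_0$. The walk $W$ leaves a subdomain within $n_0$ steps with probability at least $(2\Delta)^{-n_0}$, so $t\le n_0(2\Delta)^{n_0}$.

If $2skn_0\le n/2$, the Rayleigh quotient of the indicator of $\Omega_S$ gives $\lambda(S)\le\varepsilon+2skn_0/n$, and Theorem 4.2 applies. Otherwise the bound is trivial.

On an expander take $K_i=E_i$, so that $T=(1-\varepsilon)W$. The asynchronous factor follows from (4.1) and (4.3). For the synchronous one, take $\Phi=\mathbf 1^T/n$ and $U_i=(1-\varepsilon)\mathbf 1$, with $z^*=\mathbf 1^Tb/(n\varepsilon)$. The iteration matrix $(1-\varepsilon)(W-\mathbf 1\mathbf 1^T/n)$ has spectral norm at most $1-\gamma$. ∎

## 5. Analysis of Scalability

Theorem 4.1 gives no information once $2sk\ge\alpha$. We now allow large subdomains, many coarse unknowns per processor, and arbitrary $K_i$.

In this section only, delays are *entrywise*, as in [2]: each entry read by a processor has its own reading time. The errors of the entries that can still be read after $l$ epochs are measured by

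$$\eta_l=\frac1n\sum_{a=1}^n\sup_{p\ge p_l}|e_a^p|.$$

A sequence of methods is *scalable* if there are numbers $\omega_l\to0$, independent of $n$, such that

$$\eta_l\le\omega_l\|e^0\|_\infty\tag{5.1}$$

for all $l$, all schedules and all starts with $z^0=z^*$. No geometric decay is required. Under the synchronous schedule, the last method of Theorem 4.3 satisfies (5.1) with $\omega_l=(1-\gamma)^l/\gamma$.

**Theorem 5.1.** *Consider graphs $\Gamma$ of degree at most $\Delta$ with $n\to\infty$ vertices, each covered by subdomains $D_i$ of overlap at most $\mu$. Let $\varepsilon=\varepsilon_n\to0$ in (4.2). The following are equivalent.*

(i) *The matrices (4.2) admit a scalable sequence of methods subordinate to the $D_i$ with $k=o(n)$.*

(ii) *One can delete $o(n)$ vertices so that each remaining component lies in one $D_i$.*

(iii) *All H-matrices with graph contained in $\Gamma$ admit methods subordinate to the $D_i$, with $k=o(n)$, weights 0 or 1, an exact coarse solver, and all $B_i=0$. These methods terminate after two epochs.*

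Condition (ii) is a version of hyperfiniteness [19] relative to the given subdomains.

*Proof.* Assume (ii), and let $Y$ be the deleted set. Assign each remaining component and each vertex of $Y$ to a subdomain containing it. This defines the $E_i$. Let $K_i$ be the direct sum of the inverses $A[Z]^{-1}$ over the components $Z$ assigned to $i$, extended by zero.

The nonzero columns of $E_iT_i$ lie in $Y$. If $\Phi$ is the restriction to $Y$, we can therefore choose $U_i$ with $B_i=0$. Processor 0 obtains $z^*$ from the Schur complement system. This proves (iii).

Under (iii), inequality (5.1) holds with $\omega_0=1$ and $\omega_l=0$ for $l\ge1$, which gives (i).

It remains to derive (ii) from (i). We do so in four parts.

*Part I. A slow schedule.* Put $\mathcal M=\sum_i|B_i|$ and $v_l=\mathcal M^l\mathbf 1$. Start from $e^0=\mathbf 1$, $z^0=z^*$, and iterate synchronously until $\|e^p\|_\infty\le1/2$. These iterates form generation 0. Produce generation $l+1$ from all possible entrywise readings of generation $l$, with all processors active.

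Let $o_l(a)$ be the maximum minus the minimum of $e_a^p$ over generation $l$. Then $o_0\ge\mathbf 1/2$. For a given $a$, keep the readings of $z$ fixed. Let processor $i$ read each entry of $x$ at its maximum or minimum according to the signs in row $a$ of $B_i$, and compare with the opposite choice. This shows $o_{l+1}\ge\mathcal Mo_l$.

As in Lemma 1, generation $l$ has indices at least $p_l$. So for this schedule

$$\frac1n\sum_av_l(a)\le4\eta_l.\tag{5.2}$$

By (5.1), the mean of $v_l$ is at most $4\omega_l$.

*Part II. Survival probabilities vary slowly.* Let $X_j$ be the walk $W$, and let $\tau_i$ be its first time outside $D_i$. Put

$$q_t^i(a)=\mathbb P_a(\tau_i>t),\qquad q_t=\max_iq_t^i.$$

These functions are nonincreasing in $t$, and $q_t^i=W[D_i]^t\mathbf 1$ on $D_i$. Since $\lambda^{2t}(1-\lambda)\le1/(2t)$ on $[0,1]$, we have $(q_t^i)^T\mathcal Lq_t^i\le\Delta|D_i|/t$. At most $\Delta|D_i|$ edges meet $D_i$, so Cauchy–Schwarz gives

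$$\sum_i\sum_{\text{edges }\{a,y\}}|q_t^i(a)-q_t^i(y)|\le\frac{\Delta\mu n}{\sqrt t}.\tag{5.3}$$

*Part III. For all fixed $l\ge0$, $t\ge1$ and $\xi>0$,*

$$v_l(a)\ge1-lq_t(a)-\xi\qquad\text{for all but $o(n)$ vertices $a$.}\tag{5.4}$$

This is clear for $l=0$. Assume it for $l$ and all $t,\xi$. Fix $t$ and $\xi\in(0,1)$. All constants chosen below are independent of $n$. Write $\mathcal B_r(a)$ for the graph ball of radius $r$, which has at most $V_r=(\Delta+1)^r$ vertices.

The mean of $v_1$ is bounded. Hence we can choose $\zeta>0$ such that

$$\zeta v_1(a)\le\xi\tag{5.5}$$

for all but $\xi n$ vertices.

Row $a$ of $\mathcal M$ is a convex combination of the rows $a$ of the matrices $|T_i-U_i\Phi|$. So there is an $i=i(a)$ with $(E_i)_{aa}>0$ for which row $a$ of $T_i-U_i\Phi$, denoted by $h_a$, satisfies

$$|h_a|(v_l+\zeta\mathbf 1)\le v_{l+1}(a)+\zeta v_1(a).\tag{5.6}$$

Let $f_a$ be row $a$ of $U_i\Phi$, and define

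$$u^a(y)=\mathbb E_y\big[(1-\varepsilon)^{\tau_i};\ \tau_i<\infty,\ X_{\tau_i}\in\mathcal B_t(a)\big].$$

Then $0\le u^a\le1$ and $Au^a=0$ on $D_i$. Outside $D_i$, the function $u^a$ is the indicator of $\mathcal B_t(a)$. Moreover,

$$u^a(a)\ge1-q_t(a)-\varepsilon t,\qquad\sum_au^a(y)\le(\mu+1)V_t.\tag{5.7}$$

For the second inequality, the vertices $a$ with $y\notin D_{i(a)}$ contribute at most $V_t$. For each $i$ with $y\in D_i$, the vertices with $i(a)=i$ also contribute at most $V_t$, because the exit point lies in at most $V_t$ balls.

By (5.7), all but $\xi n$ vertices satisfy

$$\|u^a\|_1\le c_3:=(\mu+1)V_t/\xi.\tag{5.8}$$

Every component of $\{u^a>\zeta\}$ meets $\mathcal B_t(a)$. Otherwise it would lie in $D_{i(a)}$, and $u^a=(1-\varepsilon)Wu^a$ would fail at its maximum. Under (5.8), each component has at most $c_3/\zeta$ vertices. Thus

$$u^a\le\zeta\quad\text{outside }\mathcal B_R(a),\qquad R=t+\lceil c_3/\zeta\rceil.$$

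By (5.3), the oscillations of $q_{t'}$ over the balls $\mathcal B_R(a)$ sum to at most $V_R\Delta\mu n/\sqrt{t'}$. Choose $t'\ge t$ so large that $lq_{t'}$ oscillates by at most $\xi$ on all but $\xi n$ of these balls. Apply the induction hypothesis with $t'$. Its exceptional set meets only $o(n)$ of the balls. Since $q_{t'}\le q_t$, all but $\xi n+o(n)$ vertices satisfy

$$v_l\ge\lambda_a:=\max\{0,\,1-lq_t(a)-2\xi\}\quad\text{on }\mathcal B_R(a).\tag{5.9}$$

Let $X$ be the set of vertices satisfying (5.5), (5.8), (5.9) and $v_{l+1}(a)\le1$. On $X$, (5.6) gives $\|h_a\|_1\le2/\zeta$. By (5.7) and (5.8), the matrix with columns $u^a$, $a\in X$, has bounded row and column sums, and hence bounded spectral norm. Lemma 4 and $k=o(n)$ imply $|f_au^a|\le\xi$ for all but $o(n)$ vertices of $X$.

For these vertices we have $\lambda_au^a\le v_l+\zeta\mathbf 1$ and $h_au^a=u^a(a)-f_au^a$. Therefore

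$$v_{l+1}(a)+\xi\ge\lambda_ah_au^a\ge\lambda_a\big(1-q_t(a)-\varepsilon t-\xi\big)\ge1-(l+1)q_t(a)-3\xi-\varepsilon t.$$

For large $n$ we have $\varepsilon t\le\xi$. So $v_{l+1}\ge1-(l+1)q_t-5\xi$ outside a set of $3\xi n+o(n)$ vertices. As $\xi$ is arbitrary, (5.4) holds for $l+1$.

*Part IV. The separator.* Fix $l,t\ge1$ and put $\beta=1/(2l)$. By Part I and (5.4) with $\xi=1/4$, at most $16\omega_ln+o(n)$ vertices have $q_t<\beta$. Delete them.

By averaging over levels, choose for each $i$ a level $\beta_i\in(0,\beta)$ such that at most $\beta^{-1}\sum_{\{a,y\}}|q_t^i(a)-q_t^i(y)|$ edges leave $\{q_t^i>\beta_i\}$. Delete one endpoint of each such edge.

Every remaining vertex lies in one of these level sets, and its component cannot leave that set. The component is therefore contained in $D_i$. By (5.3), the number of deleted vertices is at most

$$\big(16\omega_l+2l\Delta\mu/\sqrt t\,\big)n+o(n).$$

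Letting $n$, then $t$, then $l$ tend to infinity proves (ii). ∎

On expanders with $|D_i|\le n/2$, condition (ii) fails, so no choice of local solvers and coarse spaces with $k=o(n)$ is scalable. For weak regular methods with bounded coarse terms, the failure is polynomial.

**Theorem 5.2.** *Let $\Gamma$ be a $\gamma$-expander, and let $A$ be given by (4.2) with $\varepsilon\le k/n$. Consider a weak regular Method C of coarse dimension $k$, subordinate to subdomains of size at most $n/2$ and overlap at most $\mu$. Suppose that it converges synchronously and that $\|U_i\Phi\|_\infty\le\kappa$ for all $i$, where $\kappa\ge1$. Then, for $e^0=\mathbf 1$, $z^0=z^*$ and some schedule with entrywise delays,*

$$\eta_l\ge\tfrac18\qquad\text{for all }l\le c\Big(\frac n{\kappa k}\Big)^c,\qquad c=c(\Delta,\mu,\gamma)>0.$$

*Proof.* Inequality (5.2) needs only synchronous convergence. So it suffices to show that the mean of $v_l$ is at least $1/2$. Lemma 2, applied to the $\ell_1$ norm, gives numbers $w_y\ge0$ with sum $k$ such that

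$$\mathcal M_{ay}\ge\sum_i(E_i)_{aa}\max\{0,(T_i)_{ay}-\kappa w_y\}.$$

Start the walk $W$ from the uniform distribution, killing it independently with probability $\varepsilon$ per step. Divide it into stages. A stage starting at $a$ picks $i$ with probability $(E_i)_{aa}$ and runs the stopping rule of Lemma 3 a). If the stage ends at $y$, discard the walk with probability $\min\{1,\kappa w_y/(T_i)_{ay}\}$. The mean of $v_l$ is at least the probability of surviving $l$ stages.

Count a stage longer than $r$ steps as a failure too. The first failing stage then starts before time $lr$. Since the unkilled walk is stationary, the three kinds of first failure are bounded as follows.

- Killing has probability at most $lr\varepsilon$.
- A long stage requires $r$ consecutive steps inside one subdomain. By (4.3), this has probability at most $lr\mu(1-\gamma/2)^r$.
- A short stage starting at $a$ ends in discarding with probability at most $\kappa\sum_{y\in\mathcal B_r(a)}w_y$. Summing over the stages and their possible starting times gives at most $l^2r\kappa V_rk/n$.

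Put $Q=n/(\kappa k)$. We may assume $Q\ge2$, since otherwise only $l=0$ is concerned. With $r=\lceil\log Q/(2\log(\Delta+1))\rceil$, the total is at most $Cl^2Q^{-c'}$, where $C$ and $c'>0$ depend only on $\Delta,\mu,\gamma$. This is at most $1/2$ in the stated range. ∎

## 6. Results for the Model Problem

Let $d\ge2$, $\Omega=\{1,\dots,N\}^d$ and $A=I-\tilde P[\Omega]$, where $\tilde P$ is the simple random walk on $\mathbb Z^d$. For $d=2$ this is the test matrix of [4], divided by 4.

Let $N=qr$, and divide $\Omega$ into $\alpha=q^d$ cubes $Q_i$ of side $r$. Let $\tilde D_i$ be the cube of side $3r$ concentric with $Q_i$, and put $D_i=\tilde D_i\cap\Omega$. Define

$$g_2(\delta)=\frac{\delta}{\log(e/\delta)},\qquad g_d(\delta)=\delta\quad(d\ge3).$$

**Theorem 6.1.** *Let $1\le k\le\alpha$ and $\delta=k/\alpha$. Let $\varrho_k$ be the infimum of $\varrho$ over all weak regular Methods C subordinate to these $D_i$ with coarse dimension at most $k$. Then*

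$$c\big(q^{-2}+g_d(\delta)\big)\le1-\varrho_k\le C\big(q^{-2}+g_d(\delta)\big),$$

*where $c,C>0$ depend only on $d$.*

The rate is that of the lowest eigenvalue of a domain with $k$ small holes; compare [20].

*Proof. Upper bound.* We may assume that $\delta$ is below a small constant. In Theorem 4.2 we can take $s=7^d$. Since $|X_j-X_0|^2-j$ is a martingale for the walk $\tilde P$, we have $t\le9dr^2$.

Let $|S|\le2sk$ and choose points $a_i\in Q_i$. Put $L=2$ if $d\ge3$, and $L=\delta^{-1/4}$ if $d=2$. Define

$$\chi(a)=\min\Big\{1,\ \min_{i\in S}\frac{\log_+\big(|a-a_i|_\infty/(2r)\big)}{\log L}\Big\}.$$

This function vanishes on $D_i$ for $i\in S$, and differs from 1 at no more than $C\delta L^dn$ points. Its squared differences along edges sum to at most $Ckr^{d-2}/\log L$.

Let $\varphi_0(a)=\prod_{j=1}^d\sin(\pi a^{(j)}/(N+1))$, where $a^{(j)}$ are the coordinates of $a$. For small $\delta$, we have $\|\chi\varphi_0\|_2^2\ge2^{-d-1}n$. The Rayleigh quotient of $\chi\varphi_0$ gives

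$$\lambda(S)\le C\Big(N^{-2}+\frac{kr^{d-2}}{n\log L}\Big)\le Cr^{-2}\big(q^{-2}+g_d(\delta)\big).$$

Theorem 4.2 now yields the upper bound.

*Lower bound.* Let $E_i$ be the indicator of $Q_i$, and let $K_i=A[D_i]^{-1}$, extended by zero. Use an exact coarse solver. For $a\in Q_i$, row $a$ of $T_i$ is the exit distribution from $D_i$, restricted to $\Omega$.

The discrete Harnack inequality [21, §6.3] gives a constant $\kappa_0=\kappa_0(d)\in(0,1)$ such that $\min_{Q_i}u\ge\kappa_0\max_{Q_i}u$ for every nonnegative $u$ harmonic in $\tilde D_i$. Put $\kappa_1=\kappa_0/(2d)$.

Call $i$ *absorbing* if $B_i\ge0$ has row sums at most $1-\kappa_1$. There are two ways to obtain this.

- Suppose $\tilde D_i\not\subset\Omega$. Then a face of $\tilde D_i$ lies outside $\Omega$. By symmetry, the probability of leaving through that face averages $1/(2d)$ over $Q_i$. Harnack's inequality shows that $i$ is absorbing with $U_i=0$.
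- Suppose $\tilde D_i\subset\Omega$. Subtract $\kappa_0$ times row $a_i$ of $T_i$ from all its rows in $Q_i$. By Harnack's inequality this makes $i$ absorbing, and it uses one coarse unknown.

Make some processors absorbing in these ways, including all those of the first kind, and take $U_i=0$ for the rest. Suppose that $|u|\le H$ on $\Omega$ and its boundary, and that $(I-\tilde P)u=1$ on the subdomains of the remaining processors. Put $v=u+4H/\kappa_1>0$ and $B=\sum_iB_i\ge0$.

On an absorbing cube,

$$Bv\le(1-\kappa_1)(4/\kappa_1+1)H\le(1-\kappa_1/2)v.$$

On any other cube, the expected exit time from $\tilde D_i$ is at least $r^2$, so $Bv\le v-r^2$. Lemma 1 and (3.1) give

$$1-\varrho\ge c\min\{1,r^2/H\}.\tag{6.1}$$

The choice $u(a)=-|a|^2$ needs no coarse unknowns and gives $1-\varrho\ge cq^{-2}$.

For the other term, let $\ell=\lceil3\delta^{-1/d}\rceil$. Index the cubes $Q_i$ by $\{1,\dots,q\}^d$, extend the tiling to $\mathbb Z^d$, and mark the cubes with indices in $\ell\mathbb Z^d$. At most $3^d(q/\ell)^d\le k$ subdomains contain a marked cube. Make their processors absorbing.

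Let $f$ equal $\ell^d$ on the marked cubes and 0 elsewhere. It has period $\ell r$ and mean 1. Let $u$ be the periodic solution of $(I-\tilde P)u=1-f$ with mean zero. For integer frequencies $\xi$ with $|\xi|_\infty\le\ell r/2$, the Fourier coefficients of $f$ are bounded by $\prod_j\min\{1,\ell/|\xi_j|\}$. The symbol of $I-\tilde P$ is at least $c|\xi|^2/(\ell r)^2$. Hence

$$\|u\|_\infty\le C(\ell r)^2\sum_{\xi\ne0}|\xi|^{-2}\prod_j\min\{1,\ell/|\xi_j|\}.$$

The shell $2^m\le|\xi|_\infty<2^{m+1}$ contributes at most $C2^{m(d-2)}$ to the sum when $2^m\le\ell$. Otherwise it contributes at most $C4^{-m}\ell^d(1+\log(2^m/\ell))^d$. The sum is therefore $O(\log\ell)$ for $d=2$ and $O(\ell^{d-2})$ for $d\ge3$.

We may thus take $H=Cr^2/g_d(\delta)$, and (6.1) gives $1-\varrho\ge cg_d(\delta)$. The better of the two constructions proves the lower bound. ∎

For comparison, let $\mathcal K=4^{-d}\sum_iA[D_i]^{-1}$ be the damped additive Schwarz preconditioner. The standard colouring and partition of unity estimates [6] show that the spectrum of $\mathcal KA$ lies in $(0,1]$ and that $\mathcal K^{-1}\le C(A+r^{-2}I)$ as quadratic forms. Since $\lambda_{k+1}(A)\ge ck^{2/d}N^{-2}$, removing the $k$ slowest modes gives a synchronous factor at most $1-c\delta^{2/d}$.

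The table collects the orders of the distance of the convergence factor from 1, for weak regular local iterations.

| Problem | Attainable synchronously | Optimal under arbitrary delays |
|---|---|---|
| Model problem, $d=2$ | $\delta$ | $\alpha^{-1}+\delta/\log(e/\delta)$ |
| Model problem, $d\ge3$ | $\delta^{2/d}$ | $\alpha^{-2/d}+\delta$ |
| Expanders, bounded subdomains and overlap, $k\ge1$ | $1$ | $\varepsilon+k/n$ |
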